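# The Price of Confidence in Active Preference Optimization without a Reward Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Chakraborty, Pacchiano and Ray Chowdhury study a learner that chooses contexts and action pairs for labelling, and must return a policy that is good at every context. Their most general model has no reward function, only a Condorcet winner at each context. We ask what confidence costs in this model, and what the requirement "at every context" costs. With a linear reward, both costs are logarithmic. We show that without a reward both are polynomial. For bilinear preferences with $d$ features and $N$ contexts, a deterministic policy with sub-optimality gap $\varepsilon$ and failure probability $\delta$ needs $\Omega(d\min\{d,N^2/\delta\}/\varepsilon^2)$ comparisons. We give an algorithm that matches this up to factors logarithmic in $N/\delta$ and in the number of actions. For general function classes, we show that the eluder dimension in the known guarantee can be replaced by $d_A/\delta$, where $d_A$ is the eluder dimension with one of the two actions held fixed. The factor $1/\delta$ is necessary.

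## 1 Introduction

Preference labels are the expensive part of Reinforcement Learning from Human Feedback (RLHF), so it is natural to choose both the prompts and the responses that are labelled. Das et al. [1] formalize this as an active contextual dueling bandit, and measure a policy by its gap at the worst context. Their algorithm `APO-Gen` does not need a reward model. It assumes only that each context has a Condorcet winner, an action that loses to no other. Preferences among the remaining actions may contain cycles.

The failure probability $\delta$ enters their bound through a logarithm, as it does in most of learning theory. One usually reasons that a learner which succeeds with constant probability can be repeated, and its outputs validated. The same reasoning suggests that $N$ unrelated contexts cost at most about $N\log N$ times as much as one.

In this model, however, the gap of an action is measured against a winner that the learner may never identify. It is then unclear how to validate anything. This leads to our question: *without a reward model, how many labels does it take to be confident, and to be right at every context at once?*

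### 1.1 Overview of Main Results

We begin with bilinear preferences, a standard feature-based model that allows cycles. There are $N$ contexts, $K$ actions and $d$ features.

**Result 1 (Confidence cannot be boosted cheaply).** *Any algorithm that returns a deterministic policy with gap at most $\varepsilon$, with probability $1-\delta$, needs $\Omega(d\min\{d,N^2/\delta\}/\varepsilon^2)$ comparisons in the worst case. This holds with $K\le d^3$ and with unique, strict Condorcet winners.*

**Result 2 (Matching upper bound).** *This number of comparisons suffices, up to a factor $O(\log K\cdot\log(N/\delta))$.*

So, up to logarithms, halving $\delta$ doubles the label cost and doubling the number of contexts quadruples it. This continues until the cost reaches $d^2/\varepsilon^2$, which pays for estimating every preference probability. The effect needs both the absence of a reward and a deterministic policy:

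| Preferences | Policy | Comparisons, up to logarithms |
|---|---|---|
| Linear reward | Deterministic | $O(d/\varepsilon^2)$ |
| Bilinear, Condorcet winner | Randomized | $O(d\min\{d,N\}/\varepsilon^2)$ |
| Bilinear, Condorcet winner | Deterministic | $\Theta(d\min\{d,N^2/\delta\}/\varepsilon^2)$ |

The first two rows follow from standard methods and are proved only for comparison.

We then turn to a general class $\mathcal F$ with covering number $\mathcal N$. Here `APO-Gen` uses $\tilde O(d_{\mathcal E}\log\mathcal N/\varepsilon^2)$ comparisons, where $d_{\mathcal E}$ is the eluder dimension over triples $(x,a,b)$. We introduce the *anchored* eluder dimension $d_A$, in which $b$ is fixed by a policy. It is never larger than $d_{\mathcal E}$, and it can be smaller by a factor of order $K$.

**Result 3 (General preferences).** *For every class, $O((d_A+1)(\log\mathcal N+1)/(\delta\varepsilon^2))$ comparisons suffice. There are classes for which this is optimal up to one logarithmic factor.*

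### 1.2 Comparison with Prior Work

The closest work is [1, Theorem 4]. Result 3 improves on it when $d_{\mathcal E}\gg d_A/\delta$. For bounded bilinear models, that theorem gives $\tilde O(d^4/\varepsilon^2)$ comparisons. The lower bounds in [1] concern reward-based preferences.

Without features, exact identification of a Condorcet winner is studied by Karnin [2], Maiti et al. [3] and Saad et al. [4]. Their bounds are logarithmic in $1/\delta$, but they sum inverse squared gaps over all $K$ actions. Falahatgar et al. [5] give approximate guarantees logarithmic in $1/\delta$ under strong stochastic transitivity.

For non-transitive preferences with function approximation, the usual target is a randomized equilibrium policy, with contexts supplied by the environment. Examples are Dudík et al. [7], Saha and Krishnamurthy [8], and, for bilinear models, Lee et al. [9]. These results do not give a deterministic policy that is good at every context. We know of no earlier minimax lower bound for preference learning that is linear in $1/\delta$ or quadratic in the number of independent contexts.

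Our upper bounds build on two known methods. The use of skew-symmetry to control a multiplicative-weights potential is due to Grigoriadis and Khachiyan [10]. The general algorithm follows the estimation-to-decisions method of Foster et al. [11], which combines online regression, a minimax step and a decoupling inequality; see also [8]. What we add are versions of these arguments that bound the *probability* of a large gap directly. Applying Markov's inequality to an expected gap of order $T^{-1/2}$ would cost $1/\delta^2$.

## 2 Problem Setup

The context set $\mathcal X$ and action set $\mathcal A$ are finite, of sizes $N$ and $K\ge2$. A *preference function* is a map $f:\mathcal X\times\mathcal A\times\mathcal A\to[0,1]$ with $f(x,a,b)+f(x,b,a)=1$. A *policy* is a map $\pi:\mathcal X\to\mathcal A$. A *Condorcet policy* of $f$ is a policy $\rho$ with $f(x,\rho(x),a)\ge1/2$ for all $x$ and $a$.

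The learner knows a class $\mathcal F$ of preference functions, each of which has a Condorcet policy. The true function $f^*\in\mathcal F$ is unknown. We write $M=f^*-1/2$ and fix a Condorcet policy $a^*$ of $f^*$. In rounds $t=1,\dots,T$, the learner chooses $(x_t,a_t,b_t)$ and observes $y_t\sim\mathrm{Ber}(f^*(x_t,a_t,b_t))$. It then returns a policy $\pi_T$. The learner may use internal randomness.

**Performance Measure.** As in [1, Section 4.2], the sub-optimality gap is
$$R(T)=\max_{x\in\mathcal X}M\big(x,a^*(x),\pi_T(x)\big).$$
A learner is *$(\varepsilon,\delta)$-correct* if $\mathbb P[R(T)>\varepsilon]\le\delta$ for every $f^*\in\mathcal F$ and every choice of $a^*$.

**Bilinear preferences.** Given a known map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$, let $\mathcal F_\phi$ consist of the preference functions
$$f(x,a,b)=\tfrac12+\phi(x,a)^\top\Theta\,\phi(x,b),\qquad \Theta^\top=-\Theta,$$
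that have a Condorcet policy. This is the model of [9] with the linear link and no rank constraint.

**Complexity measures.** The eluder dimension $\dim_{\mathcal E}(\mathcal G,\alpha)$ of Russo and Van Roy [12] is the largest length of a sequence $z_1,\dots,z_n$ with the following property. For some $\alpha'\ge\alpha$ and every $i$, there are $g,g'\in\mathcal G$ with
$$\sum_{j<i}(g-g')^2(z_j)\le\alpha'^2\quad\text{and}\quad |g-g'|(z_i)>\alpha'.$$

**Definition 1 (Anchored eluder dimension).** For a policy $\pi$, let $\mathcal F^\pi=\{(x,a)\mapsto f(x,a,\pi(x)):f\in\mathcal F\}$. Define
$$d_A(\mathcal F,\alpha)=\max_\pi\ \dim_{\mathcal E}(\mathcal F^\pi,\alpha).$$

At every scale, $d_A\le d_{\mathcal E}\le Kd_A$. The first inequality restricts the domain. The second splits a sequence of triples according to its last coordinate. For the class of all preference functions with a Condorcet policy, at scales below $1/2$, we have $d_A\le NK$ and $d_{\mathcal E}\ge N\binom{K-1}{2}$.

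**Remark 1.** Appendix D of [1] writes the gap with a maximum over all opponents, although its proof bounds the quantity above. The two differ without transitivity. The maximum over all opponents needs $\Omega(K^2)$ comparisons even at constant confidence [6]. We use the definition from the main text of [1].

## 3 Lower Bounds

Throughout, $c>0$ denotes a universal constant.

**Theorem 1 (Lower bound for bilinear preferences).** *Let $d\ge12$, $N\ge1$ and $\varepsilon,\delta\in(0,1/20]$. There is a feature map $\phi$ into $\mathbb R^d$, with $N$ contexts and at most $d^3$ actions, such that every $(\varepsilon,\delta)$-correct learner for $\mathcal F_\phi$ has*
$$T\ \ge\ \frac{c\,d}{\varepsilon^2}\min\Big\{d,\frac{N^2}{\delta}\Big\}.$$
*This holds even if correctness is required only when the winner strictly beats every other action.*

*Proof (Sketch).* An action is a triple $(i,j,s)$ with $i\ne j$ in $[m]$ and $s\in[k]$. We start from the relation familiar from shift graphs, in which $(i,j,\cdot)$ beats $(j,l,\cdot)$ by $2\varepsilon$ for $l\neq i$. At this point every action loses to some other action.

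We then hide a pair $(i^*,s^*)$ and perturb the preferences so that the actions $(i^*,j,s^*)$ no longer lose. One of them, with a random $j=j^*$, is made the winner by a negligible margin. An output is bad exactly when its first coordinate is $j^*$.

The data say almost nothing about $j^*$. So the learner fails with probability about $1/m$ unless it finds $i^*$. Each comparison tests at most two values of $(i^*,s^*)$, so finding $i^*$ costs $mk/\varepsilon^2$ comparisons. Yet only $2m+k$ features are needed.

With $N$ contexts and $m\approx N/\delta$, the learner must pay this cost at a constant fraction of the contexts. Details are in Appendix A. ∎

Taking $\delta=1/20$ gives a bound in expectation, in the form of [1, Theorem 2]. For $T\ge d\min\{d,N^2\}$ there is a feature map on which every learner has an instance with
$$\mathbb E[R(T)]=\Omega\big(\min\{d,N\sqrt d\}/\sqrt T\big).$$

A variant of the construction has small anchored eluder dimension.

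**Theorem 2 (Lower bound for general classes).** *Let $N,k\ge1$ be integers and $\varepsilon,\delta\in(0,1/20]$. There is a finite class $\mathcal F$ on $N$ contexts, with strict winners, such that*
$$d_A(\mathcal F,\varepsilon/4)\le8Nk,\qquad \log|\mathcal F|\le2N\log(Nk/\delta),$$
*and every $(\varepsilon,\delta)$-correct learner has $T\ge cN^2k/(\delta\varepsilon^2)$.*

For $N=k=1$, this is a class with $d_A\le8$ and at most $1/\delta^2$ members that needs $\Omega(1/(\delta\varepsilon^2))$ comparisons. In both theorems the hard class depends on $\varepsilon$ and $\delta$.

**Remark 2.** The proof of Theorem 1 also applies to the logistic link $f=\sigma(4\phi^\top\Theta\phi')$. On $[-1/4,1/4]$, the map $z\mapsto\sigma(4z)$ has slope between $3/4$ and $1$, which is all that the proof needs. All preference probabilities in the hard instances lie in $[1/4,3/4]$. The effect is therefore unrelated to the non-linearity constant $\kappa$ of [1].

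## 4 Our Approach: Anchored Preference Optimization

Fix a context and omit it from the notation. For a fixed *anchor* $b$, the function $a\mapsto M(a,b)$ is linear in $\phi(a)$. It can be estimated from about $d/\varepsilon^2$ comparisons.

Algorithm 1 draws anchors from a weight vector. It rewards the actions that clearly beat the anchor and penalizes those that clearly lose to it. The two thresholds differ so that estimation error does not push the total weight upward.

> **Algorithm 1: `Anchor` (one context).**
> Input: accuracy $\varepsilon$ and failure probability $\delta'$. Set $n=\lceil5\log K/\delta'\rceil$, $\eta=\delta'/11$ and $w_1\equiv1$.
>
> For $t=1,\dots,n$:
> 1. Draw an anchor $b_t$ with probability proportional to $w_t$.
> 2. Use fresh comparisons against $b_t$ to compute estimates $\widehat M_t(a)$ such that $\mathbb P[|\widehat M_t(a)-M(a,b_t)|>\varepsilon/4]\le\eta$ for each $a$ (Lemma 3).
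> 3. Set $g_t(a)=1$ if $\widehat M_t(a)>3\varepsilon/4$, $g_t(a)=-1$ if $\widehat M_t(a)<-\varepsilon/4$, and $g_t(a)=0$ otherwise.
> 4. Set $w_{t+1}(a)=w_t(a)\,(1+g_t(a)/2)$.
>
> Return $b_t$ for a uniformly random $t\in[n]$.

### 4.1 Suboptimality Gap of `Anchor`

**Theorem 3 (Upper bound for bilinear preferences).** *Let $\varepsilon,\delta\in(0,1/2]$. For every $\phi$, there is an $(\varepsilon,\delta)$-correct learner for $\mathcal F_\phi$ with*
$$T=O\Big(\frac{d}{\varepsilon^2}\min\Big\{d,\frac{N^2}{\delta}\Big\}\,\log K\,\log\frac N\delta\Big).$$

**Comparison with the lower bound.** Theorems 1 and 3 differ by a factor $O(\log K\cdot\log(N/\delta))$. They determine the minimax label cost up to logarithms in $d$, $N$ and $1/\delta$ for polynomially many actions. We do not know whether the factor $\log K$ must multiply $N^2/\delta$ when $K$ is exponential in $d$.

*Proof (Sketch).* Run `Anchor` at each context with $\delta'=\delta/N$. By skew-symmetry, the total weight hardly grows in expectation. When its estimate is accurate, the winner is never penalized, and each bad anchor multiplies its weight by $3/2$. Hence the expected number of bad anchors is $O(\log K+n\eta)$. The term $d^2$ comes from estimating all preferences instead. Details are in Appendix B. ∎

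The next statement gives the first two rows of the table in Section 1.1.

**Proposition 1.** *Let $\varepsilon,\delta\in(0,1/2]$.*

*(a) If $M(x,a,b)=(\phi(x,a)-\phi(x,b))^\top\theta$, then $O(d\log(NK/\delta)/\varepsilon^2)$ comparisons suffice for $(\varepsilon,\delta)$-correctness.*

*(b) For $\mathcal F_\phi$, one can use $O(d\min\{d,N\}\log(NK/\delta)/\varepsilon^2)$ comparisons to find distributions $p_x$ on $\mathcal A$ such that, with probability at least $1-\delta$,*
$$\max_x\ \mathbb E_{a\sim p_x}M(x,a^*(x),a)\le\varepsilon.$$

### 4.2 Generalization Beyond Bilinear Preferences

Let $\mathcal F'\subseteq\mathcal F$ be a $(1/T)$-cover in the supremum norm, of size $\mathcal N$. Write
$$d_A=d_A(\mathcal F,\varepsilon/4),\qquad \Gamma=512(d_A+2)/\varepsilon^2.$$
Let $\mathcal H$ be the set of pairs $(f,\rho)$ where $f\in\mathcal F$ and $\rho$ is a Condorcet policy of $f$. Call $\pi$ *bad for $(f,\rho)$* if $f(x,\rho(x),\pi(x))>1/2+\varepsilon$ for some $x$.

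**Lemma 1 (Failure is controlled by prediction error).** *For every preference function $h$, there are distributions $p$ over policies and $\lambda$ over triples such that*
$$\mathbb P_{\pi\sim p}[\pi\text{ is bad for }(f,\rho)]\ \le\ \Gamma\,\mathbb E_{z\sim\lambda}(f-h)^2(z)\qquad\text{for all }(f,\rho)\in\mathcal H.\tag{1}$$

> **Algorithm 2: `Anchor-Gen`.**
> For $t=1,\dots,T$:
> 1. Let $h_t$ be the average of the $f\in\mathcal F'$ with weights proportional to $\exp\big(-\frac12\sum_{s<t}(f(z_s)-y_s)^2\big)$.
> 2. Find $(p_t,\lambda_t)$ satisfying the linear inequalities (1) for $h=h_t$.
> 3. Query a triple $z_t\sim\lambda_t$ and observe $y_t$.
>
> Return a policy drawn from $\frac1T\sum_tp_t$.

**Theorem 4 (Suboptimality gap of `Anchor-Gen`).** *For every $f^*\in\mathcal F$,*
$$\mathbb P[R(T)>\varepsilon]\ \le\ \frac{512\,(d_A+2)(2\log\mathcal N+1)}{\varepsilon^2\,T}.$$

*Proof (Sketch).* By minimax duality, it suffices to prove (1) on average over a prior on $\mathcal H$. Draw two models independently from the prior. If the winner of one is bad for the other, the two models disagree on a comparison *between their two winners*. That comparison is anchored at either winner.

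So at least one of the models is far from $h$ on comparisons anchored at the other's winner, which is independent of it. The anchored eluder dimension converts this into squared prediction error, and online regression bounds the total error. Details are in Appendix C. ∎

On the classes of Theorem 2, this gives $T=O(N^2k\log(Nk/\delta)/(\delta\varepsilon^2))$, which is optimal up to the logarithm. Theorem 4 concerns labels only; we make no claim of computational efficiency.

## 5 Conclusion

When preferences have a Condorcet winner but no reward, high confidence and a worst-context guarantee both have polynomial label costs. For bilinear preferences, the minimax cost is $d\min\{d,N^2/\delta\}/\varepsilon^2$ up to logarithms. For general classes, the anchored eluder dimension can replace the full one, at the necessary price of a factor $1/\delta$. The exact dependence on $K$ for exponentially large action sets remains open.

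## Appendix A. Proofs of Theorems 1 and 2

### A.1 The instance

Fix integers $m\ge3$ and $k,N\ge1$, and let $\varepsilon\le1/20$. Put
$$\Delta=2\varepsilon,\qquad q=\min\Big\{1,\frac Nm\Big\},\qquad T_0=\frac{Nmk}{41472\,\varepsilon^2},\qquad \tau=\min\Big\{\frac{\varepsilon}{200},\frac{q}{60T_0}\Big\}.$$
The action set is $\mathcal A=\{(i,j,s):i,j\in[m],\ i\ne j,\ s\in[k]\}$. Each context $x$ has a hidden action $u_x^*=(i_x^*,j_x^*,s_x^*)$. We omit $x$ when it is fixed.

For $u=(i,j,s)$, let $r(u)$ be the number of coordinates in which $u$ agrees with $u^*$. We use two variants:
$$g(u)=\mathbf 1\{s=s^*\}\quad\text{(variant I)},\qquad g(u)=\mathbf 1\{s=s^*,\,i=i^*\}\quad\text{(variant II)}.$$
For $u=(i,j,s)$ and $v=(i',j',s')$, define $M(u,v)=G(u,v)-G(v,u)$, where
$$G(u,v)=\Delta\mathbf 1\{j=i'\}+\Delta\,g(u)\mathbf 1\{j'=i^*\}+\tau\,r(u).\tag{2}$$
Then $|M|\le2\Delta+3\tau\le1/4$. Since $g(u^*)=1$ and $j^*\ne i^*$,
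$$M(u^*,v)=\Delta\mathbf 1\{i'=j^*\}+\tau\,(3-r(v)).\tag{3}$$
Thus $u^*$ strictly beats every other action, and $v$ has gap greater than $\varepsilon$ whenever $i'=j^*$.

**Lemma 2.** *In either variant, draw the $u_x^*$ independently and uniformly from $\mathcal A$. Every learner with $T\le T_0$ has $\mathbb P[R(T)>\varepsilon]\ge q/5$.*

*Proof.* Let $\hat\imath_x$ be the first coordinate of $\pi_T(x)$. Let $E$ be the event that $\hat\imath_x=j_x^*$ for some $x$. By (3), it suffices to bound $\mathbb P[E]$ from below. In Steps 1 and 2, we generate the labels with $\tau$ replaced by $0$.

*Step 1: the learner misses $i_x^*$ at half the contexts on average.* Let $n=12T_0/N$, and let $T_x$ be the number of queries at $x$. Fix $x$ and consider the following truncated experiment. Run the learner, but stop if it is about to exceed $n$ queries at $x$. Guess $\hat\imath_x$ if the run finishes, and guess $1$ otherwise. The hidden actions at the other contexts are independent of $u_x^*$, so we regard those contexts as internal randomness.

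Let $P_{i,s}$ be the law of this experiment given $(i_x^*,s_x^*)=(i,s)$. Let $P_0$ be its law when only the first term of (2) is kept at $x$. Let $n_{i,s}$ count the queries at $x$ whose label probabilities differ under $P_0$ and $P_{i,s}$.

The second term of (2) affects a comparison of $(i,j,s)$ with $(i',j',s')$ only if $(i^*,s^*)\in\{(j',s),(j,s')\}$. Hence $\sum_{i,s}n_{i,s}\le2n$.

An affected probability changes by $\Delta$, and all probabilities lie in $[1/4,3/4]$. Since $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, each affected query contributes at most $24\varepsilon^2$ to the divergence. The chain rule gives
$$\mathrm{KL}(P_0\|P_{i,s})\le24\varepsilon^2\,\mathbb E_0[n_{i,s}].$$
By Pinsker's and Jensen's inequalities,
$$\frac1{mk}\sum_{i,s}\mathrm{TV}(P_0,P_{i,s})\le\sqrt{\frac{24\varepsilon^2n}{mk}}=\frac1{12}.$$
The guess is therefore correct with probability at most $1/m+1/12\le5/12$. It follows that
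$$\mathbb P[\hat\imath_x=i_x^*]\le\tfrac5{12}+\mathbb P[T_x>n].$$
Also $\sum_x\mathbb P[T_x>n]\le T/n\le N/12$. So $U=|\{x:\hat\imath_x\ne i_x^*\}|$ satisfies $\mathbb E[U]\ge N/2$.

*Step 2: each miss carries an independent risk.* With $\tau=0$, the labels do not depend on the $j_x^*$. Condition on all pairs $(i_x^*,s_x^*)$ and on the output. The $j_x^*$ are still independent and uniform on $[m]\setminus\{i_x^*\}$. The conditional probability of $E$ is therefore
$$1-\Big(1-\frac1{m-1}\Big)^U\ \ge\ 1-e^{-U/m}\ \ge\ \frac UN\big(1-e^{-N/m}\big)\ \ge\ \frac{Uq}{2N},$$
where the middle inequality uses concavity. Hence $\mathbb P[E]\ge q/4$.

*Step 3: restoring $\tau$.* Each label probability changes by at most $3\tau$. With the same hidden actions, the two runs can be coupled to agree except with probability $3\tau T\le q/20$. Thus $\mathbb P[E]\ge q/4-q/20=q/5$. ∎

### A.2 Proof of Theorem 1

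Set
$$N'=\min\{N,\lfloor d/12\rfloor\},\qquad k=\lfloor d/2\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac d{4N'},\frac{N'}{6\delta}\Big\}\Big\rfloor.$$
Then $m\ge3$, $2N'm+k\le d$ and $|\mathcal A|\le d^3$. Use variant I on $N'$ contexts.

To see that it is bilinear, choose orthonormal vectors $e_{x,l}$, $e'_{x,l}$ and $e''_s$ in $\mathbb R^d$, for $x\in[N']$, $l\in[m]$ and $s\in[k]$. Define
$$\phi(x,(i,j,s))=e_{x,i}+e'_{x,j}+e''_s,$$
$$B=\sum_x\Big[\Delta\sum_le'_{x,l}\,e_{x,l}^\top+\Delta\,e''_{s_x^*}(e'_{x,i_x^*})^\top+\tau\,\phi(x,u_x^*)\sum_le_{x,l}^\top\Big].$$
In the summand for $x$, each right-hand factor is orthogonal to the features of every other context. Hence $\phi(x,u)^\top B\,\phi(x,v)$ equals (2), and we take $\Theta=B-B^\top$.

Give the remaining $N-N'$ contexts the features of context $1$. A query to one of them is then a query to context $1$, so any learner for the $N$ contexts yields a learner for the first $N'$.

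Apply Lemma 2 with $N'$ contexts. Since $q/5\ge\min\{1/5,6\delta/5\}>\delta$, correctness requires $T>N'mk/(41472\varepsilon^2)$.

If $N'=N$, then $N'm\ge\frac1{12}\min\{d,N^2/\delta\}$. Otherwise $N'm\ge3\lfloor d/12\rfloor\ge d/8$. Since $k\ge d/3$, the theorem follows. ∎

### A.3 Proof of Theorem 2

Use variant II with $m=\lfloor N/(6\delta)\rfloor\ge3$. Let $\mathcal F$ contain one function for each choice of the hidden actions. Then $|\mathcal F|\le(m^2k)^N$, which gives the bound on $\log|\mathcal F|$. Again $q/5>\delta$, so Lemma 2 gives $T>T_0\ge cN^2k/(\delta\varepsilon^2)$.

It remains to bound $d_A$. Fix a policy $\pi$ and a context $x$, and write $\pi(x)=v=(i',j',s')$. For $u=(i,j,s)$, the second term of (2) contributes to $M(u,v)$ the amount
$$\Delta\mathbf 1\{i=j',\,s=s^*\}\mathbf 1\{j'=i^*\}-\Delta\,g(v)\mathbf 1\{j=i'\}.$$
This depends on $u$ only through the pair $(s\mathbf 1\{i=j'\},\,\mathbf 1\{j=i'\})$. Call this pair, together with $x$, the *type* of the point $(x,u)$. There are at most $2N(k+1)$ types.

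Consider the difference of two members of $\mathcal F^\pi$. The first term of (2) cancels in it, and the third term contributes at most $6\tau$ in absolute value. So its values at two points of the same type differ by at most $12\tau$.

Suppose some type occurs three times in an eluder sequence at a scale $\alpha'\ge\varepsilon/4$. Then $12\tau\le0.24\alpha'$. The pair of functions witnessing the third occurrence differs there by more than $\alpha'$. It therefore differs by more than $0.76\alpha'$ at both earlier occurrences. This is impossible because $2(0.76)^2>1$.

Thus each type occurs at most twice, and $d_A\le4N(k+1)\le8Nk$. ∎

## Appendix B. Proofs of Theorem 3 and Proposition 1

We use the Kiefer–Wolfowitz theorem [13, Chapter 21] in the following form. For finitely many vectors $\psi(z)\in\mathbb R^D$, there is a distribution $\lambda$ such that $\Sigma=\mathbb E_\lambda[\psi\psi^\top]$ is invertible on their span and $\psi(z)^\top\Sigma^\dagger\psi(z)\le D$ for all $z$. The next lemma is a standard consequence.

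**Lemma 3 (Linear estimation).** *Suppose that querying $z$ returns $Y\in\{\pm1/2\}$ with mean $\psi(z)^\top\beta$.*

*(a) One query gives variables $Z(z)$ with $\mathbb E[Z(z)]=\psi(z)^\top\beta$, $\mathbb E[Z(z)^2]\le D/4$ and $|Z(z)|\le D/2$ for all $z$.*

*(b) With $\lceil D/\alpha^2\rceil\lceil8\log(1/\eta)\rceil$ queries, one obtains estimates of all the means, each of which has error greater than $\alpha$ with probability at most $\eta$.*

*Proof.* Query $z_0\sim\lambda$ and set $Z(z)=\psi(z)^\top\Sigma^\dagger\psi(z_0)\,Y$. Its mean is $\psi(z)^\top\Sigma^\dagger\Sigma\beta=\psi(z)^\top\beta$, and its second moment is $\psi(z)^\top\Sigma^\dagger\psi(z)/4$. Cauchy–Schwarz gives the bound on $|Z(z)|$.

By Chebyshev's inequality, an average of $\lceil D/\alpha^2\rceil$ copies has error greater than $\alpha$ with probability at most $1/4$. By Hoeffding's inequality, the median of $\lceil8\log(1/\eta)\rceil$ such averages does so with probability at most $\eta$. ∎

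### B.1 Proof of Theorem 3

**Analysis of `Anchor`.** Fix a context. Step 2 applies Lemma 3(b) with $\psi=\phi$, $\beta=\Theta\phi(b_t)$ and $Y=y-1/2$. Call $a$ *accurate* in round $t$ if $|\widehat M_t(a)-M(a,b_t)|\le\varepsilon/4$. Define the skew-symmetric function
$$S(a,b)=\mathbf 1\{M(a,b)>\varepsilon/2\}-\mathbf 1\{M(a,b)<-\varepsilon/2\}.$$

For accurate $a$, the condition $g_t(a)=1$ forces $S(a,b_t)=1$, and $S(a,b_t)=-1$ forces $g_t(a)=-1$. So $g_t(a)\le S(a,b_t)$ for accurate $a$. Given the past and $b_t$, it follows that
$$\mathbb E[g_t(a)]\le S(a,b_t)+2\eta.$$

Let $W_t=\sum_aw_t(a)$ and $p_t=w_t/W_t$. By skew-symmetry, $\sum_{a,b}p_t(a)p_t(b)S(a,b)=0$. Hence $\mathbb E[W_{t+1}\mid\text{past}]\le(1+\eta)W_t$. By Jensen's inequality,
$$\mathbb E[\log w_{n+1}(a^*)]\le\log\mathbb E[W_{n+1}]\le\log K+n\eta.\tag{4}$$

If $a^*$ is accurate, then $g_t(a^*)\ge0$, and $g_t(a^*)=1$ whenever $M(a^*,b_t)>\varepsilon$. In all cases $1+g_t(a^*)/2\ge1/2$. Therefore
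$$\log\big(1+g_t(a^*)/2\big)\ \ge\ \log\tfrac32\cdot\mathbf 1\{M(a^*,b_t)>\varepsilon\}-\log3\cdot\mathbf 1\{a^*\text{ is not accurate}\}.$$
Summing over $t$, taking expectations and using (4), we obtain
$$\frac1n\sum_{t=1}^n\mathbb P[M(a^*,b_t)>\varepsilon]\le\frac{(\log K)/n+(1+\log3)\eta}{\log(3/2)}\le\delta'.$$
The left side is the failure probability of `Anchor`.

With $\delta'=\delta/N$, a union bound over contexts gives $(\varepsilon,\delta)$-correctness. The number of comparisons is
$$N\cdot n\cdot O\Big(\frac{d\log(1/\eta)}{\varepsilon^2}\Big)=O\Big(\frac{dN^2\log K\,\log(N/\delta)}{\delta\varepsilon^2}\Big).$$

**Estimating all preferences.** Apply Lemma 3(b) to triples, with $\psi(x,a,b)=\phi(x,a)\otimes\phi(x,b)$, $D=d^2$, $\alpha=\varepsilon/2$ and $\eta=\delta/(NK^2)$. With probability at least $1-\delta$, every estimate $\widehat M(x,a,b)$ has error at most $\varepsilon/2$.

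Return $\pi_T(x)\in\arg\max_a\min_b\widehat M(x,a,b)$. On the event above, this maximum is at least $-\varepsilon/2$, as $a^*(x)$ shows. Hence $M(x,\pi_T(x),a^*(x))\ge-\varepsilon$ for every $x$.

This method uses $O(d^2\log(NK/\delta)/\varepsilon^2)$ comparisons. Running the cheaper of the two methods proves the theorem. ∎

### B.2 Proof of Proposition 1

For (a), use the second method above with $\psi(x,a,b)=\phi(x,a)-\phi(x,b)$ and $D=d$.

For (b), that method already gives the term $d^2$. For the term $dN$, fix a context and put $\gamma=\varepsilon/d$ and $w_1\equiv1$. In round $t$, draw $b_t\sim p_t=w_t/W_t$. Use one comparison to obtain estimates $Z_t(a)$ of $M(a,b_t)$ as in Lemma 3(a), and set $w_{t+1}(a)=w_t(a)(1+\gamma Z_t(a))$. Note that $|\gamma Z_t(a)|\le1/2$.

By skew-symmetry, $W_t$ is a positive martingale with mean $K$. Put $\mu_t=\mathbb E_{b\sim p_t}M(a^*,b)$. Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$, the process
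$$V_t=\frac{\exp\big(\sum_{s\le t}(\gamma\mu_s-\gamma^2d/2)\big)}{w_{t+1}(a^*)}$$
is a positive supermartingale with $V_0=1$.

By Markov's inequality, with probability at least $1-\delta/N$ we have both $W_{n+1}\le2NK/\delta$ and $V_n\le2N/\delta$. On this event,
$$\frac1n\sum_{t=1}^n\mu_t\le\frac{d\log(4N^2K/\delta^2)}{\varepsilon n}+\frac\varepsilon2.$$
Take $n=\lceil2d\log(4N^2K/\delta^2)/\varepsilon^2\rceil$, return $\frac1n\sum_tp_t$, and apply a union bound over contexts. ∎

## Appendix C. Proof of Theorem 4

We first prove a single-scale decoupling inequality, of the kind used in [11].

**Lemma 4 (Decoupling).** *Suppose $\dim_{\mathcal E}(\mathcal G,\alpha/2)\le D$, and let $h$ be any real function on the same domain. Let $\nu$ be a finitely supported distribution on pairs $(g,z)$ with $g\in\mathcal G$ and $|g-h|(z)>\alpha$. For independent draws $(g,z)$ and $(g',z')$ from $\nu$,*
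$$\mathbb E\,(g-h)^2(z')\ \ge\ \frac{\alpha^2}{64(D+2)}.$$

*Proof.* Suppose the inequality fails. Draw $2(D+2)$ independent pairs $(g_i,z_i)$. Call $i$ *good* if
$$\sum_{j\ne i}(g_i-h)^2(z_j)\le\alpha^2/16.$$
By Markov's inequality, each index is good with probability at least $1/2$. So some outcome has $D+2$ good indices. Label them $0,1,\dots,D+1$. For $1\le i\le D+1$, the triangle inequality gives
$$|g_i-g_0|(z_i)>\alpha-\frac\alpha4>\frac\alpha2,\qquad\Big(\sum_{1\le j<i}(g_i-g_0)^2(z_j)\Big)^{1/2}\le\frac\alpha4+\frac\alpha4=\frac\alpha2.$$
Thus $z_1,\dots,z_{D+1}$ is an eluder sequence at scale $\alpha/2$, a contradiction. ∎

**Proof of Lemma 1.** The pairs $(p,\lambda)$ form a compact convex set of finite dimension, and each constraint in (1) is linear. By compactness, it suffices to satisfy any finite set of these constraints. By the minimax theorem, it then suffices to satisfy their average under an arbitrary finitely supported distribution $\mu$ on $\mathcal H$.

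Let $p$ be the law of $\rho$ under $\mu$. For a policy $\pi$, define
$$\mathcal D_\pi=\Big\{f:\max_{x,a}|f-h|(x,a,\pi(x))>\varepsilon/2\Big\},\qquad q_\pi=\mathbb P_\mu[f\in\mathcal D_\pi].$$

Draw $(f,\rho)$ and $(f',\rho')$ independently from $\mu$. Suppose $\rho'$ is bad for $(f,\rho)$. Then, at some triple $z=(x,\rho(x),\rho'(x))$, we have $f(z)>1/2+\varepsilon$. We also have $f'(z)\le1/2$, because $\rho'$ is a Condorcet policy of $f'$. So one of two cases holds:

- $|f-h|(z)>\varepsilon/2$. Then $f\in\mathcal D_{\rho'}$.
- $|f'-h|(z)>\varepsilon/2$. Since $f'$ and $h$ are preference functions, swapping the two actions preserves this absolute difference. Then $f'\in\mathcal D_\rho$.

The events $f\in\mathcal D_{\rho'}$ and $f'\in\mathcal D_\rho$ each have probability $\mathbb E_{\pi\sim p}[q_\pi]$. Therefore
$$\mathbb E_\mu\,\mathbb P_{\pi\sim p}[\pi\text{ is bad for }(f,\rho)]\le2\,\mathbb E_{\pi\sim p}[q_\pi].\tag{5}$$

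Now fix $\pi$ with $q_\pi>0$. For each $f\in\mathcal D_\pi$, choose a point $(x_f,a_f)$ that witnesses its membership. Let $\lambda_\pi$ be the law of $(x_f,a_f,\pi(x_f))$ when $f$ is drawn from $\mu$ conditioned on $\mathcal D_\pi$. Lemma 4, applied to $\mathcal F^\pi$ with $\alpha=\varepsilon/2$, gives
$$\mathbb E_\mu\,\mathbb E_{z\sim\lambda_\pi}(f-h)^2(z)\ \ge\ \frac{q_\pi\,\varepsilon^2}{256(d_A+2)}=\frac{2q_\pi}{\Gamma}.\tag{6}$$
If $q_\pi=0$, any $\lambda_\pi$ satisfies (6).

Take $\lambda=\mathbb E_{\pi\sim p}[\lambda_\pi]$. Then (5) and (6) give the $\mu$-average of (1). ∎

**Proof of Theorem 4.** The square loss on $[0,1]$ is $\frac12$-exp-concave. The regret bound for exponential weights [14, Section 3.3] therefore states that, for every data sequence and every $f'\in\mathcal F'$,
$$\sum_{t=1}^T\big[(h_t(z_t)-y_t)^2-(f'(z_t)-y_t)^2\big]\le2\log\mathcal N.$$
Choose $f'$ with $\|f'-f^*\|_\infty\le1/T$. Given the past and $z_t$, the $t$-th summand has mean $(h_t-f^*)^2(z_t)-(f'-f^*)^2(z_t)$. Hence
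$$\mathbb E\sum_{t=1}^T\mathbb E_{z\sim\lambda_t}(h_t-f^*)^2(z)\le2\log\mathcal N+1.$$

Each $h_t$ is an average of preference functions, so it is a preference function and Lemma 1 applies to it. Using (1) with $(f,\rho)=(f^*,a^*)$, we conclude that
$$\mathbb P[R(T)>\varepsilon]=\frac1T\sum_{t=1}^T\mathbb E\,\mathbb P_{\pi\sim p_t}[\pi\text{ is bad for }(f^*,a^*)]\le\frac{\Gamma\,(2\log\mathcal N+1)}T.\qquad∎$$
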